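\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\vt}{\vartheta}

\title{Sharp limits on the estimation of seroreactivity\\ in the latent Beta model for antibody data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent Beta model of Giorgi and Wallin treats an antibody measurement as Gaussian, with mean and variance linear in an unobserved seroreactivity $T\sim\mathrm{Beta}(\alpha,\beta)$. Its parameters can be estimated consistently, yet simulations show large errors under low transmission. Here, we determine how well any estimator can perform. We consider one population whose four Gaussian parameters are unknown and lie in a compact set with distinct means and positive variances. Let $p=\E[T]$ tend to zero, with $\alpha$ bounded away from zero and infinity. The sample size needed to estimate the saturation level, or $\log p$, to a small fixed accuracy has exact order $p^{-10}$ if the two variances are separated, $p^{-12}$ if they are known to be equal, and $p^{-16}$ if neither is assumed. These orders follow from minimax bounds that match up to constants at every sample size, and are attained by a moment estimator that needs no numerical integration. For separated variances, we obtain the risk for all shape parameters bounded away from zero. We also show that pooling low-transmission age groups with free Beta shapes leaves a Cram\'er--Rao bound of order at least $p^{-8}/n$ for the saturation level.
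\end{abstract}

\section{Introduction}

Serological surveys are especially useful where infection has become rare. Their measurements are commonly analysed with a Gaussian mixture model (GMM) that has one seronegative and one seropositive component. \citet{gw} proposed replacing the two classes by a continuous seroreactivity $T\in[0,1]$. The basic member of their framework is the latent Beta model (LBM),
\begin{equation}\label{eq:model}
Y\mid T=t\sim\mathcal N\bigl((1-t)\mu_0+t\mu_1,\;(1-t)\sigma_0^2+t\sigma_1^2\bigr),
\qquad T\sim\mathrm{Beta}(\alpha,\beta).
\end{equation}
Here $\mu_0$ is the baseline level of the assay and $\mu_1>\mu_0$ is its saturation level. The mean seroreactivity $p=\E[T]$ takes the place of seroprevalence.

Giorgi and Wallin establish the consistency of a histogram-based $L_2$ estimator, without a rate. Their simulations show that accuracy depends strongly on the latent distribution. In their low transmission scenario, with $(\alpha,\beta)=(0.5,3)$ and $\mu_1-\mu_0=4$, the median bias for $\mu_1$ at $n=5000$ is $-1.403$ for the $L_2$ estimator and $-1.218$ for maximum likelihood. In their bimodal scenario both biases are negligible. They attribute the difference to weak empirical identifiability.

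In this paper, we quantify this weakness by determining the minimax risk up to constants. Table~\ref{tab:main} summarises the consequences for low transmission. For comparison, in a GMM with unknown components and prevalence $p$, consistent estimation is possible as soon as $np^2\to\infty$ (Section~\ref{sec:discussion}).

\begin{table}[ht]
\centering
\caption{Exact order of the sample size needed to estimate $\mu_1$ or $\log p$ to a small fixed accuracy as $p\to0$. The assay parameters are unknown, and Assumption~\ref{ass} holds with $a=1$.}
\label{tab:main}
\begin{tabular}{lc}
\toprule
Restriction on the variances & Sample size\\
\midrule
$|\sigma_1^2-\sigma_0^2|$ bounded away from zero & $p^{-10}$\\
$|\sigma_1^2-\sigma_0^2|\ge p^{k}$, for fixed $0<k<1$ & $p^{-10-4k}$\\
$\sigma_0=\sigma_1$ & $p^{-12}$\\
No restriction on $\sigma_1^2-\sigma_0^2$ & $p^{-16}$\\
\bottomrule
\end{tabular}
\end{table}

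The second row might suggest that $14$ is the worst exponent. The exponent $16$ comes from a further cancellation. We exhibit it at an explicit, small value of $\sigma_0^2-\sigma_1^2>0$, determined by a root of the quartic $35\chi^4+56\chi^3+38\chi^2-1$. We then prove that no parameter value in the class is worse.

Our analysis builds on several lines of work. Model~\eqref{eq:model} with $\sigma_0\ne\sigma_1$ is a normal variance-mean mixture \citep{bks}; \citet{bp} study such mixtures with a nonparametric mixing law. Instability caused by a simpler limiting family, here the Gamma limit of the Beta law, is the embedded model problem of \citet{ci}. \citet{dc} study identifiability and resolution for a related graded mixture, whose conditional variance is quadratic in a Beta weight. They identify its parameters from the growth of the moment generating function, a device we also use in Lemma~\ref{lem:compact}.

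For finite Gaussian mixtures, sharp rates have been obtained by moment matching \citep{hp,wy}, and vanishing weights are treated by \citet{gkmm}. In particular, \citet{hp} obtain the exponent $12$ for two merging components. \citet{nlrh} give separation-dependent rates and exhibit an exceptional two-component shape at which the moment Jacobian loses rank. Our quartic plays an analogous role. \citet{bbe} relate sample complexity to the first identifying order of a likelihood expansion in general weak-signal models. The use of moments and of two-point comparisons is therefore established. Our contribution is to find the orders for the LBM, where the means stay separated and the limiting family is itself singular. We know of no earlier minimax bounds for \eqref{eq:model} that track the Beta shapes.

Section~\ref{sec:model} defines the parameter classes and describes the Gamma limit. Section~\ref{sec:inference} states the results, and Section~\ref{sec:discussion} discusses their scope. Proofs are given in the Appendix.

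\section{The latent Beta model under low transmission}\label{sec:model}

\subsection{Parameter classes}

We observe independent copies $Y_1,\dots,Y_n$ of $Y$, with unknown parameter $\vt=(\mu_0,\mu_1,\sigma_0^2,\sigma_1^2,\alpha,\beta)$. Write
\[
\Delta=\mu_1-\mu_0,\qquad \delta=\sigma_1^2-\sigma_0^2,\qquad \phi=\alpha+\beta,\qquad p=\alpha/\phi .
\]

\begin{assumption}\label{ass}
Fix $A\ge4$. For given $1\le a\le b$, the parameter belongs to the set $\Theta(a,b)$ defined by the following conditions.
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=3em]
\item \textbf{Assay.} $|\mu_0|,|\mu_1|\le A$ and $\Delta,\sigma_0^2,\sigma_1^2\in[1/A,A]$.
\item \textbf{Latent distribution.} $\alpha/a$ and $\beta/b$ belong to $[1/A,A]$.
\end{enumerate}
\end{assumption}

Let $\Theta_g(a,b)$ be the subset on which $|\delta|\ge g$, and $\Theta_=(a,b)$ the subset on which $\delta=0$. Low transmission corresponds to $a=1$ and large $b$, so that $p$ has order $1/b$. The case $a\ge b$ reduces to ours on replacing $(Y,T)$ by $(-Y,1-T)$; the targets $\mu_1$ and $p$ are then replaced by $\mu_0$ and $1-p$.

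For a real parameter $\psi$, the minimax risk is
\[
R_n(\psi,\Theta)=\inf_{\widehat\psi}\sup_{\vt\in\Theta}\E_\vt|\widehat\psi-\psi(\vt)|,
\]
where the infimum is over all estimators. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $A$ and on the order of any moment involved.

\subsection{The Gamma limit}

The cumulants $\kappa_j$ of $Y$ are generated by
\begin{equation}\label{eq:cgf}
K(s)=\mu_0s+\tfrac12\sigma_0^2s^2+\log\E e^{q(s)T},\qquad q(s)=\Delta s+\tfrac12\delta s^2 .
\end{equation}
For fixed $\alpha$ and large $\phi$, the variable $\phi T$ is approximately $\mathrm{Gamma}(\alpha,1)$. Under this approximation, multiplying $\Delta$, $\delta$ and $\phi$ by a common factor leaves the law of $Y$ unchanged, although it changes $\mu_1$ and $p$. Information on these two parameters must come from the correction to the Gamma limit, which has relative size $1/\phi$. The risk depends on how much of this correction the other five parameters can absorb.

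\section{Limits of inference}\label{sec:inference}

\subsection{A moment-based estimator}

Given one of the classes $\Theta$ above, let $\widehat\vt$ be a measurable minimiser over $\Theta$ of
\begin{equation}\label{eq:est}
\max_{1\le j\le m}\Bigl|\frac1n\sum_{i=1}^nY_i^j-\E_\vt Y^j\Bigr|.
\end{equation}
The model moments are rational functions of $\vt$, so no numerical integration is needed. All our upper bounds on the risk are attained by $\psi(\widehat\vt)$ with a number of moments $m$ that depends only on $A$. For large $b$, one may take $m=7$.

\subsection{Separated variances}

\begin{theorem}\label{thm:sep}
There is a constant $M=M(A)$ such that, for all $n\ge1$, $1\le a\le b$ and $\min\{1/A,M/b\}\le g\le1$,
\[
R_n\bigl(\mu_1,\Theta_g(a,b)\bigr)\asymp\min\Bigl\{1,\frac{b^5}{a^2g^2\sqrt n}\Bigr\}.
\]
If $b\ge2a$, the same holds with $\log p$ in place of $\mu_1$.
\end{theorem}

For a fixed variance gap and bounded shapes, this is the usual rate $n^{-1/2}$. A symmetric latent distribution, $a=b$, requires of order $b^6$ observations, and low transmission requires of order $b^{10}$. This ordering agrees with that of the bimodal, intermediate and low transmission scenarios of \citet{gw}. The proof is in Appendix~\ref{app:sep}.

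\subsection{Variances that may be close}

\begin{theorem}\label{thm:low}
Let $\psi=\mu_1$ or $\psi=\log p$. For all $n\ge1$ and $b\ge1$,
\[
R_n\bigl(\psi,\Theta(1,b)\bigr)\asymp\min\Bigl\{1,\frac{b^8}{\sqrt n}\Bigr\},
\qquad
R_n\bigl(\psi,\Theta_=(1,b)\bigr)\asymp\min\Bigl\{1,\frac{b^6}{\sqrt n}\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. To describe the example behind the first lower bound, let $\chi_*\approx0.146$ be the positive root of
\begin{equation}\label{eq:quartic}
35\chi^4+56\chi^3+38\chi^2-1=0 .
\end{equation}
We construct a curve of models with identical first five moments, along which
\[
\sigma_0^2-\sigma_1^2=\Bigl\{\frac{1-\chi_*}{2}+O(b^{-1})\Bigr\}\frac{(\mu_1-\mu_0)^2}{\alpha+\beta}.
\]
Between its ends, the dynamic range $\Delta$ more than doubles and $p$ more than halves. Nevertheless, the Hellinger distance between the two laws of $Y$ is $O(b^{-8})$. The example has $\sigma_1<\sigma_0$, the ordering that \citet{gw} consider typical of serological assays.

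The exponent $16$ also appears at a fixed assay. Let $I(\dot\vt)$ be the Fisher information of one observation in the direction $\dot\vt$, and let $\dot\psi$ be the derivative of $\psi$ in that direction. The Cram\'er--Rao bound with all six parameters unknown is $V_\psi/n$, where $V_\psi=\sup_{\dot\vt\ne0}\dot\psi^2/I(\dot\vt)$.

\begin{corollary}\label{cor:cr}
Fix $\mu_0<\mu_1$ and $\sigma_0,\sigma_1,\alpha>0$, and let $\beta\to\infty$. For $\psi=\mu_1$ or $\psi=\log p$,
\[
V_\psi\asymp\begin{cases}\beta^{10},&\sigma_0\ne\sigma_1,\\ \beta^{16},&\sigma_0=\sigma_1,\end{cases}
\]
with constants depending on the fixed parameters.
\end{corollary}

\subsection{Age-stratified samples}

In their exploratory analyses, \citet{gw} use common assay parameters and a separate Beta distribution for each age group. If transmission is low in every group, the information in this design remains small, however much the groups differ within the class.

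\begin{proposition}\label{prop:age}
Consider any number of independent groups, of total size $n$, with common $(\mu_0,\mu_1,\sigma_0^2,\sigma_1^2)$ and a free pair of Beta shapes for each group. At every configuration for which all group parameters lie in $\Theta(1,b)$, the Cram\'er--Rao bound for $\mu_1$ is at least $cb^8/n$. This remains true if $\mu_0$ and $\sigma_0$ are known.
\end{proposition}

Corollary~\ref{cor:cr} and Proposition~\ref{prop:age} are proved in Appendix~\ref{app:cr}.

\section{Discussion}\label{sec:discussion}

We have shown that the deterioration of the LBM under low transmission affects every estimator, including the $L_2$ and maximum likelihood estimators. It is not explained by the rarity of a response alone. Suppose that $T$ is instead Bernoulli with $bp\in[1/A,A]$, which gives the GMM, and retain \textbf{A1}. Then \eqref{eq:cgf} yields
\[
b\kappa_j=bp\,\partial_s^je^{q(s)}\big|_{s=0}+O(b^{-1}),\qquad j\ge3 .
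\]
The third derivative of $bp\,e^q$ is a non-zero polynomial times $e^q$, so it determines $q$ and $bp$. If $n/b^2\to\infty$, the estimator \eqref{eq:est}, with $m$ growing sufficiently slowly, recovers every $b\kappa_j$ with vanishing error. By compactness, it is uniformly consistent for $\mu_1$ and $\log p$.

The results also quantify the value of calibration. If $\mu_0$ and $\mu_1$ are known in the LBM, then $(\bar Y-\mu_0)/\Delta$ estimates $p$ with relative error $O(b/\sqrt n)$ on $\Theta(1,b)$. Giorgi and Wallin note that reference standards are needed to compare $T$ between laboratories. Under low transmission, knowing the two reference levels also reduces the sample size needed within one laboratory from order at least $p^{-10}$ to order at most $p^{-2}$.

We have not evaluated the constants, so the theorems do not give a numerical sample size at $\beta=3$. The minimax bounds concern a single population with a single Beta distribution. Proposition~\ref{prop:age} does not cover parametric age curves, or designs that include a group with substantial seroreactivity. Either may supply much more information, and their sharp rates are not determined here.

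\appendix

\section{Reduction to cumulants}\label{app:red}

Throughout, $\psi$ is $\mu_1$ or $\log p$. For two parameter values, write $\dd F=F(\vt)-F(\vt')$ and $\eta_m=\max_{j\le m}|\dd\kappa_j|$. A dot denotes a derivative in a parameter direction. Put $v=a/b^2$, so that
\[
b^{-2}\le v\le b^{-1},\qquad \operatorname{Var}T\asymp v,\qquad \phi\asymp b,\qquad 1-p\ge c\quad\text{on }\Theta(a,b).
\]

\subsection{Cumulants of the latent variable}

Write $\log\E e^{z\Delta T}=\Delta pz+\sum_{i\ge2}c_iz^i$, and set $u_j=(j+1)c_{j+1}$ and $\rho=\delta/(2\Delta)$. Substituting $z=s+\rho s^2$ in \eqref{eq:cgf} gives $\kappa_1=\mu_0+\Delta p$, $\kappa_2=\sigma_0^2+\delta p+u_1$ and
\begin{equation}\label{eq:kappa}
\frac{\kappa_j}{j!}=\sum_{j/2\le i\le j}\binom{i}{j-i}\rho^{j-i}c_i,\qquad j\ge3 .
\end{equation}
Integration by parts against the Beta density gives the classical identity
\begin{equation}\label{eq:stein}
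\E[T(1-T)h'(T)]=\E[(\phi T-\alpha)h(T)].
\end{equation}
Put $B=\Delta(1-2p)$ and $Q=\Delta^2p(1-p)$. With $h(t)=e^{z\Delta t}$, the identity shows that $u(z)=\sum_{j\ge1}u_jz^j$ satisfies $\phi u+zu'=z(Q+Bu-u^2)$. In terms of $w=B/(\phi+2)$ and $\zeta=1/(\phi+3)$, we obtain
\begin{equation}\label{eq:u}
u_1=\frac{Q}{\phi+1},\qquad u_2=u_1w,\qquad u_3=u_1w^2-\zeta u_1(u_1+w^2),
\end{equation}
and, for $j\ge3$,
\[
\{1+(j-3)\zeta\}u_j=(1-\zeta)wu_{j-1}-\zeta\sum_{i=1}^{j-2}u_iu_{j-1-i}.
\]
By induction, $u_j$ is a linear combination of the monomials $u_1(\zeta u_1)^kw^{j-1-2k}$, $0\le2k\le j-1$, with coefficients smooth in $\zeta\in[0,1/3]$. On our class, $u_1\asymp v$, $|w|\le C/b$ and $\zeta\le C/b$. Differentiating the monomials on the corresponding box gives, for $i\ge2$,
\begin{equation}\label{eq:cb}
|c_i|\le Cvb^{2-i},\qquad
|\dd c_i|\le C\bigl(b^{2-i}|\dd u_1|+vb^{3-i}|\dd w|+v^2b^{4-i}|\dd\zeta|\bigr).
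\end{equation}
In particular $|c_i|\le Cb^{-i/2}$, so $\E|T-p|^k\le Cb^{-k/2}$ for each $k$. The targets can be recovered from
\begin{equation}\label{eq:targets}
\Delta^2=B^2+4Q,\qquad \mu_1=\kappa_1+\frac{\Delta+B}{2},\qquad p=\frac{2Q}{\Delta(\Delta+B)} .
\end{equation}

\subsection{A bound on the Fisher information}

\begin{lemma}\label{lem:info}
There is $m=m(A)$ such that, for every $\vt\in\Theta(a,b)$ and every direction $\dot\vt$,
\[
I(\dot\vt)^{1/2}\le C\max_{j\le m}|\dot\kappa_j|+Cb^{-9}|\dot\vt| .
\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $Y$, and let $\mathcal S$ be the score of the pair $(T,Y)$. It is the sum of a conditional Gaussian score and
\[
\mathcal S_T=\dot\alpha\{\log T-\E\log T\}+\dot\beta\{\log(1-T)-\E\log(1-T)\}.
\]
The cumulants of order at least two of these logarithms are differences of polygamma values at arguments at least $1/A$, so they are bounded. Hence $\E\mathcal S^4+\E\mathcal S_T^4\le C|\dot\vt|^4$. Since $\dot f/f=\E[\mathcal S\mid Y]$, the lemma follows for bounded $b$. Assume from now on that $b$ is large.

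The variables $Y$ are uniformly sub-Gaussian. We can therefore choose $L=L(A)$ so that the complement of $\mathcal I=\{y:|y-\kappa_1|\le L\sqrt{\log b}\}$ has probability at most $b^{-36}$. By the Cauchy--Schwarz inequality, this complement contributes at most $Cb^{-18}|\dot\vt|^2$ to $I(\dot\vt)$.

Let $\bar\mu,\bar\sigma^2$ be the values of $\kappa_1,\kappa_2$ at the given $\vt$; they are held fixed when differentiating. Let $\varphi$ be the $\mathcal N(\bar\mu,\bar\sigma^2)$ density. On $\mathcal I$, we have $\varphi\ge cb^{-AL^2/2}$. Fix an integer $k\ge AL^2+21$, and put
\[
W=(W_1,W_2)=(\mu_0+\Delta T-\bar\mu,\ \sigma_0^2+\delta T-\bar\sigma^2).
\]
At the given $\vt$, $\E|W|^j\le Cb^{-j/2}$ for each $j$. Define polynomials $\pi_l$ by $\exp(W_1s+W_2s^2/2)=\sum_l\pi_l(W)s^l$, and set
\[
\mathcal R(y;W)=\mathcal N(y;\bar\mu+W_1,\bar\sigma^2+W_2)-\sum_{l<2k}\pi_l(W)(-\partial_y)^l\varphi(y).
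\]
By the heat equation, the Taylor expansion of $\mathcal R$ in $W$ has no terms of degree below $k$. On the segment from $0$ to $W$ the variance is at least $1/A$, so the derivatives of $\mathcal R$ are bounded uniformly in $y$. Thus $|\mathcal R|\le C|W|^k$ and $|\nabla_W\mathcal R|\le C|W|^{k-1}$.

Write $(-\partial_y)^l\varphi=H_l\varphi$, where the polynomial $H_l$ has bounded coefficients. Then
\[
f=\varphi\sum_{l<2k}e_lH_l+\E\mathcal R,\qquad e_l=\E\pi_l(W).
\]
The parameter derivative of $\E\mathcal R$ is $\E[\nabla_W\mathcal R\cdot\dot W+\mathcal R\mathcal S_T]$. By the choice of $k$, on $\mathcal I$ this is $O(b^{-10}|\dot\vt|\varphi)$, while $\E\mathcal R=O(b^{-10}\varphi)$. Also $e_0=1$, $e_l=O(b^{-1/2})$ for $l\ge1$, and $H_l$ is bounded on $\mathcal I$ by a power of $\log b$. Hence $f\ge\varphi/2$ on $\mathcal I$, and
\[
\int_{\mathcal I}\dot f^2/f\le C\max_{l<2k}\dot e_l^2+Cb^{-20}|\dot\vt|^2 .
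\]
Finally, $e_l$ is the coefficient of $s^l$ in $\exp\{K(s)-\bar\mu s-\bar\sigma^2s^2/2\}$. It is a polynomial in the bounded quantities $\kappa_1,\dots,\kappa_l$, so $|\dot e_l|\le C\max_{j\le l}|\dot\kappa_j|$.
\end{proof}

\subsection{From cumulants to risk}

\begin{lemma}\label{lem:risk}
Let $\Theta$ be one of our classes, and let $L>0$.
\begin{enumerate}[label=(\roman*)]
\item If $|\dd\psi|\le CL\eta_m$ for all pairs in $\Theta$, then the estimator \eqref{eq:est} has risk at most $C\min\{1,L/\sqrt n\}$.
\item Suppose that $\Theta$ contains a smooth curve $\vt(t)$, $0\le t\le t_0$, with $t_0\ge c$, along which $|\dot\psi|\ge c$ and $I(\dot\vt)^{1/2}\le C/L$. Then $R_n(\psi,\Theta)\ge c\min\{1,L/\sqrt n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The fitted moments differ from the true ones by at most twice the largest error of the sample moments, whose expectation is $O(n^{-1/2})$. Cumulants are Lipschitz functions of bounded moments, and the range of $\psi$ on $\Theta$ has bounded length.

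(ii) This is Le Cam's method \citep[Chapter~2]{ts}. We have $\|\sqrt{f_{\vt(t)}}-\sqrt{f_{\vt(0)}}\|_2\le Ct/(2L)$. For $t=\min\{t_0,L/(C\sqrt n)\}$, the two laws of the sample are therefore at total variation distance at most $1/2$. Under one of them, any estimator has risk at least $|\psi(\vt(t))-\psi(\vt(0))|/4\ge ct/4$.
\end{proof}

\subsection{Bounded shapes}

\begin{lemma}\label{lem:compact}
On each compact set of parameters with $\Delta,\sigma_0^2,\sigma_1^2,\alpha,\beta>0$, there are $m$ and $C$, depending on the set, such that $|\vt-\vt'|\le C\eta_m$.
\end{lemma}

\begin{proof}
Otherwise there are distinct pairs with $\eta_m\le|\vt_m-\vt_m'|/m$ for every $m$. Passing to a subsequence gives either two distinct parameters with the same cumulants, or a non-zero direction in which every $\dot\kappa_j$ vanishes. We exclude both, using that the moment generating function is entire.

As $s\to\pm\infty$, $K(s)=\max_{i=0,1}(\mu_is+\sigma_i^2s^2/2)+O(\log|s|)$. Thus $K$ determines the dominant quadratic at each end. If the two differ, then $\delta=0$, and they give all four assay parameters, and hence the law of $T$. If they coincide, subtracting this quadratic from $K$ leaves $\log\E e^{qT}$ when $\delta<0$, and $\log\E e^{q(T-1)}$ when $\delta>0$. The only non-zero real root of this function is $-1/\rho$. This determines $\rho$, then the law of $\Delta T$ or $\Delta(T-1)$, and then $\vt$.

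Now suppose that all $\dot\kappa_j$ vanish. Let $\E_z$ denote expectation under the Beta law tilted by $e^{zT}$. For every complex $s$ at which $z=q(s)$ is real,
\[
\dot\mu_0s+\tfrac12(\sigma_0^2)^{\textstyle\cdot}s^2+\dot q(s)\E_zT+\E_z\mathcal S_T=0 .
\]
There is a ray on which $q$ is real and tends to $-\infty$, and another on which it tends to $+\infty$, with $|q(s)|\ge c|s|$ eventually. For $\delta=0$, take the two real half-lines. For $\delta\ne0$, take one real half-line and half of the line $\operatorname{Re}s=-\Delta/\delta$. As $z\to-\infty$, Laplace's method gives
\[
\E_zT=O(|z|^{-1}),\qquad \E_z\log T=-\log|z|+O(1),\qquad \E_z\log(1-T)=O(1).
\]
The term of order $s^2$ on the first ray forces $(\sigma_0^2)^{\textstyle\cdot}=0$. Exchanging $T$ and $1-T$ and using the second ray gives $(\sigma_1^2)^{\textstyle\cdot}=0$. Now $\dot q$ is linear, so $\dot q\,\E_zT$ is bounded on the first ray. The terms of order $s$ and $\log|s|$ give $\dot\mu_0=\dot\alpha=0$. Symmetrically, $\dot\mu_1=\dot\beta=0$.
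\end{proof}

For $b$ bounded by a constant depending on $A$, Lemmas~\ref{lem:risk}(i) and~\ref{lem:compact} give $R_n\le Cn^{-1/2}$ on all our classes. Increasing $\mu_1$ and $\beta$ at unit speed gives the matching lower bound, by Lemmas~\ref{lem:info} and~\ref{lem:risk}(ii). It remains to prove Theorem~\ref{thm:sep} when $gb\ge M$, since otherwise $g\ge1/A$ and $b\le MA$. Likewise, it remains to prove Theorem~\ref{thm:low} for large $b$.

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Write $r=|\rho|$ and $\omega=1/(rb)$. Note that $r\le C$ and $v\le1/b=\omega r$.

\begin{lemma}\label{lem:inv}
There is $\omega_0=\omega_0(A)\in(0,1)$ such that, if $\vt,\vt'\in\Theta(a,b)$, $|\rho'|\le|\rho|$ and $\omega\le\omega_0$, then
\[
|\dd\psi|\le C\frac{b}{r^2v^2}\,\eta_6 .
\]
\end{lemma}

\begin{proof}
Define
\begin{align*}
D&=r^4|\dd u_1|+r^3v|\dd\rho|+r^3v|\dd w|+r^2v^2|\dd\zeta|,\\
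X&=\bigl(\rho^3\dd(\rho c_2),\ \rho^2\dd(\rho^2c_2),\ \rho^3\dd c_3,\ \rho^2\dd c_4\bigr)^{\top}.
\end{align*}
The first two identities below are exact, and the last two follow from \eqref{eq:u}:
\begin{equation}\label{eq:X}
\begin{aligned}
\rho^3c_2\,\dd\rho&=X_2-(\rho'/\rho)X_1,& \rho^4\dd c_2&=X_1-\rho^3c_2'\,\dd\rho,\\
3X_3&=\rho^3u_1\dd w+O(\omega D),\quad& 4X_4&=-\rho^2u_1(u_1+w^2)\dd\zeta+O(\omega D).
\end{aligned}
\end{equation}
Since $c_2\asymp c_2'\asymp v$ and $u_1(u_1+w^2)\asymp v^2$, they imply $D\le C|X|$ for small $\omega_0$.

By \eqref{eq:cb}, for $i\ge3$ we have
\begin{equation}\label{eq:small}
r^{5-i}|c_i'||\dd\rho|\le C\omega D,\qquad
r^{6-i}|\dd c_i|\le\begin{cases}CD,&i=3,4,\\ C\omega D,&i\ge5,\end{cases}
\end{equation}
where for $i=3$ we use that $c_3$ does not depend on $\zeta$. Taking differences in \eqref{eq:kappa} therefore gives
\begin{equation}\label{eq:matrix}
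\Bigl(\rho^{6-j}\frac{\dd\kappa_j}{j!}\Bigr)_{j=3}^6
=\begin{pmatrix}2&0&1&0\\0&1&3&1\\0&0&3&4\\0&0&1&6\end{pmatrix}X+O(\omega D).
\end{equation}
The matrix is invertible, so $D\le C\eta_6$ for small $\omega_0$. Since $B=(\phi+2)w$ and $Q=(\phi+1)u_1$,
\[
|\dd B|+|\dd\log Q|\le C\bigl(b|\dd\zeta|+b|\dd w|+|\dd u_1|/v\bigr)\le C\frac{bD}{r^2v^2}.
\]
The claim follows from \eqref{eq:targets}, because $\Delta+B=2\Delta(1-p)\ge c$.
\end{proof}

\begin{lemma}\label{lem:dir}
For sufficiently small $\omega_0$, at each $\vt\in\Theta(a,b)$ with $\omega\le\omega_0$ there is a unique direction with $\dot\phi=\phi$ and $\dot\kappa_1=\dots=\dot\kappa_5=0$. It depends smoothly on $\vt$, and satisfies $|\dot\kappa_j|\le Cr^2v^2/b$ for each $j$, and
\[
\dot\mu_1=\Delta(1-p)^2+O(\omega),\qquad \dot p/p=-(1-p)(1-2p)+O(\omega).
\]
The derivatives of $\mu_0,\mu_1,\sigma_0^2,\sigma_1^2,\log|\delta|,\log\alpha$ and $\log\beta$ are bounded.
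\end{lemma}

\begin{proof}
Five linear conditions on six variables have a non-zero solution. Relations \eqref{eq:X}--\eqref{eq:matrix} hold with dots in place of differences. For any solution, the first three rows of \eqref{eq:matrix} give $|X|\le C|X_4|+C\omega D$, and hence $D\le Cr^2v^2|\dot\zeta|$. By \eqref{eq:u} and \eqref{eq:targets}, $(\kappa_1,\kappa_2,\rho,u_1,w,\zeta)$ are smooth coordinates on the parameter space. Thus $\dot\zeta=0$ forces $\dot\vt=0$. This proves existence, uniqueness and smoothness of the normalised direction.

For this direction, $|\dot\zeta|\asymp1/b$, so $D\le Cr^2v^2/b$. For $j\ge6$, \eqref{eq:kappa} and \eqref{eq:small} give $|\dot\kappa_j|\le Cr^{j-6}D$, as required. The bound on $D$ also gives
\[
|\dot u_1|/v+|\dot\rho|/r+b|\dot w|\le C\omega .
\]
Consequently $\dot B=B+O(\omega)$ and $\dot Q/Q=1+O(\omega)$. Differentiating \eqref{eq:targets} gives $\dot\Delta/\Delta=1-2p(1-p)+O(\omega)$, and then the stated formulas for $\dot\mu_1$ and $\dot p/p$. The last assertion follows from $\delta=2\rho\Delta$, $\alpha=p\phi$, $\beta=(1-p)\phi$ and the expressions for $\kappa_1,\kappa_2$.
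\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If $gb\ge M$, then $\omega\le2A/M$ throughout $\Theta_g(a,b)$. For large $M$, Lemmas~\ref{lem:inv} and~\ref{lem:risk}(i) give the upper bound, with $L=b/(g^2v^2)=b^5/(a^2g^2)$.

For the lower bound, follow the vector field of Lemma~\ref{lem:dir} from $\vt=(0,1,1+2g,1,a,b)$. The bounds on the derivatives show that, for a time $t_0(A)>0$, the curve stays in $\Theta_g(a,b)$, with $r\asymp g$ and $|\dot\vt|\le Cb$. If $b\ge2a$, it also stays in $\{p\le2/5\}$. For large $M$, we thus have $|\dot\psi|\ge c$ for the targets in the theorem. Lemma~\ref{lem:info} gives $I(\dot\vt)^{1/2}\le C/L+Cb^{-8}\le C/L$, since $L\le b^7$. Apply Lemma~\ref{lem:risk}(ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{Expansion at the Gamma limit}

Put $\varepsilon=1/\phi$ and $\ell(z)=\log\E e^{z\phi T}$. Since $\E(\phi T)^j=\prod_{i=0}^{j-1}(\alpha+i)/(1+i\varepsilon)$, each Taylor coefficient of $\ell$ extends analytically across $\varepsilon=0$. All expansions of power series below are understood coefficient by coefficient.

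Identity \eqref{eq:stein} gives $\varepsilon z(\ell''+\ell'^2)+(1-z)\ell'=\alpha$. Solving in powers of $\varepsilon$, with $\alpha_2=\alpha(\alpha+1)$, yields
\[
\ell'=\frac{\alpha}{1-z}-\frac{\varepsilon\alpha_2z}{(1-z)^3}
+\varepsilon^2\alpha_2\Bigl\{\frac{z}{(1-z)^4}+\frac{(2\alpha+3)z^2}{(1-z)^5}\Bigr\}+O(\varepsilon^3).
\]
In terms of $Z=z/(1-z)$, this integrates to
\begin{equation}\label{eq:ell}
\ell=\alpha\log(1+Z)-\tfrac12\varepsilon\alpha_2Z^2
+\varepsilon^2\alpha_2\Bigl\{\tfrac12Z^2+\tfrac23(\alpha+2)Z^3+\tfrac14(2\alpha+3)Z^4\Bigr\}+O(\varepsilon^3).
\end{equation}
Substitute $z=\varepsilon q(bs)$, and write
\[
1-z=\Pi(s)=1-Ss+Ps^2=(1-x_1s)(1-x_2s),\qquad S=b\varepsilon\Delta,\quad P=-\tfrac12b^2\varepsilon\delta .
\]
The numbers $x_1,x_2$ are real or complex conjugate, and $S\asymp1$ on $\Theta(1,b)$. For $j\ge3$, define the scaled cumulants
\[
\lambda_j=\frac{b^j\kappa_j}{(j-1)!}=j\,[s^j]\,\ell\bigl(1-\Pi(s)\bigr),
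\]
where $[s^j]$ extracts a coefficient. These are analytic functions of $(\alpha,S,P,\varepsilon)$ that do not otherwise depend on $b$. By \eqref{eq:ell},
\begin{equation}\label{eq:lambda}
\lambda_j=\alpha(x_1^j+x_2^j)-\tfrac12\varepsilon\alpha_2h_j(x_1,x_2)+O(\varepsilon^2),\qquad h_j=j\,[s^j](1/\Pi-1)^2,
\end{equation}
locally uniformly in $(\alpha,S,P)$. In particular,
\begin{equation}\label{eq:h}
h_j(x,0)=j(j-1)x^j,\qquad h_j(x,x)=j\Bigl\{\binom{j+3}{3}-2(j+1)\Bigr\}x^j .
\end{equation}
The variables $(\kappa_1,\kappa_2,\alpha,S,P,\varepsilon)$ are coordinates for $\vt$. Since $p=\alpha\varepsilon$ and $\mu_1=\kappa_1+(1-\alpha\varepsilon)S/(b\varepsilon)$, on $\Theta(1,b)$ we have
\begin{equation}\label{eq:psi}
|\dd\psi|\le C\bigl(|\dd\kappa_1|+|\dd\alpha|+|\dd S|+b|\dd\varepsilon|\bigr).
\end{equation}

\subsection{The Jacobian when $P\ne0$}

\begin{lemma}\label{lem:rank}
Let $\alpha,S>0$, $P\ne0$ and $\chi=1-4P/S^2$. Let $J_k$ be the Jacobian of $(\lambda_3,\dots,\lambda_k)$ with respect to $(\alpha,S,P,\varepsilon)$ at $\varepsilon=0$.
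\begin{enumerate}[label=(\roman*)]
\item $J_7$ is injective.
\item If $\chi=\chi_*$, then $J_6$ is singular, while the first three columns of $J_5$ are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
At $\varepsilon=0$, the four partial derivatives of $\ell(1-\Pi)$ are non-zero multiples of $\log\Pi$, $s/\Pi$, $s^2/\Pi$ and $(1/\Pi-1)^2$. Let $\mathcal F$ be the span of these functions and $s,s^2$, modulo constants. Put $t=2Ps/S-1$, so that $\Pi=(t^2-\chi)/(1-\chi)$. Then $\mathcal F$ is also spanned by
\[
t,\quad t/\Pi,\quad t^2,\quad \log\Pi,\quad 1/\Pi,\quad 1/\Pi^2 .
\]
The map $F\mapsto N=(t^2-\chi)^3\partial_tF$ sends these to non-zero multiples of
\[
(t^2-\chi)^3,\qquad t^4-\chi^2,\qquad t(t^2-\chi)^i\quad(i=3,2,1,0).
\]
These six polynomials are independent. They span the space of polynomials $N=\sum_{i=0}^7N_it^i$ satisfying
\begin{equation}\label{eq:N}
N_2=3\chi^2N_6,\qquad N_0+\chi^2N_4+4\chi^3N_6=0 .
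\end{equation}
The coefficients of $s$ and $s^2$ in $F$ can be adjusted freely. Hence $J_k$ has a non-trivial kernel exactly when some non-zero $F\in\mathcal F$ has $\partial_sF=O(s^k)$. Equivalently, some non-zero $N$ satisfying \eqref{eq:N} is divisible by $(t+1)^k$.

For $N=(t+1)^7$, the conditions read $\chi^2=1$ and $1+35\chi^2+28\chi^3=0$. They are incompatible, which proves (i).

For (ii), take $N=(t+1)^6\{(5-\chi^2)t+6\chi^2-2\}$. Its even coefficients are
\[
N_0=6\chi^2-2,\qquad N_2=84\chi^2,\qquad N_4=70+70\chi^2,\qquad N_6=28 .
\]
The first condition in \eqref{eq:N} holds identically, and the second is equivalent to \eqref{eq:quartic}. Thus $J_6$ is singular at $\chi_*$.

Evaluating the quartic shows that $0.1<\chi_*<0.2$. By homogeneity we may take $x_{1,2}=1\pm\sqrt{\chi_*}$, and use $(\alpha,x_1,x_2)$ as coordinates. If the first three columns of $J_5$ were dependent, a left null vector would give a non-zero $G\in\operatorname{span}(x^3,x^4,x^5)$ with $G'(x_1)=G'(x_2)=0$ and $G(x_1)+G(x_2)=0$. Up to a factor, $G'=x^2(x-x_1)(x-x_2)$, so $G=x^5/5-x^4/2+(1-\chi_*)x^3/3$. But then
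\[
G(x_1)+G(x_2)=\frac{1-10\chi_*-15\chi_*^2}{15}<0 .\qedhere
\]
\end{proof}

\subsection{The Jacobian near $P=0$}

Near $P=0$, use the analytic coordinates $x=x_1$ and $\tau=x_2/x_1$, where $x_2$ is the root near zero. At $\tau=\varepsilon=0$, the derivatives of $\lambda_j$ with respect to $(\alpha,x,\varepsilon)$ are non-zero multiples of
\begin{equation}\label{eq:cols}
x^j,\qquad jx^j,\qquad j(j-1)x^j .
\end{equation}
These vectors are independent on $j=3,4,5$. Therefore $(\lambda_3,\lambda_4,\lambda_5,\tau)$ is a chart near each point with $\alpha,x>0$ and $\tau=\varepsilon=0$. Let $\mathcal V$ denote differentiation in $\tau$ with $\lambda_3,\lambda_4,\lambda_5$ fixed. Write $O_k$ for $O((|\tau|+|\varepsilon|)^k)$, locally uniformly in $(\alpha,x)$.

\begin{lemma}\label{lem:equal}
We have $\mathcal V\alpha=O_2$, $\mathcal Vx=O_2$, $\mathcal V\varepsilon=-2\varepsilon+O_2$, and $\mathcal V\lambda_j=O_2$ for each $j\ge3$. Moreover,
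\begin{equation}\label{eq:definite}
\mathcal V\lambda_6=-\alpha x^6\bigl\{3\tau^2+2(\alpha+1)(\alpha+2)\varepsilon^2\bigr\}+O_3 .
\end{equation}
\end{lemma}

\begin{proof}
Consider $\mathcal D=\partial_\tau-2(1-\tau)\varepsilon\partial_\varepsilon$ in the coordinates $(\alpha,x,\tau,\varepsilon)$. Since $\lambda_j$ is homogeneous of degree $j$ in $x$, we compute at $x=1$. Then $1+Z=\{(1-s)(1-\tau s)\}^{-1}$, which gives
\[
\partial_\tau\log(1+Z)=\frac{s}{1-\tau s},\qquad \partial_\tau Z=Z\{1+\tau(2s-1)\}+O(\tau^2).
\]
With $Z_0=s/(1-s)$, it follows that $\mathcal D(\varepsilon Z^2)=4\varepsilon\tau sZ_0^2+O_3$ and $\mathcal D(\varepsilon^2Z^k)=(k-4)\varepsilon^2Z_0^k+O_3$. By \eqref{eq:ell},
\[
\mathcal D\ell=\alpha(s+\tau s^2+\tau^2s^3)-\alpha_2\bigl\{2\varepsilon\tau sZ_0^2+\varepsilon^2Z_0^2+\tfrac23(\alpha+2)\varepsilon^2Z_0^3\bigr\}+O_3 .
\]
For general $x$ and $j\ge3$, we obtain
\begin{equation}\label{eq:D}
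x^{-j}\mathcal D\lambda_j=3\alpha\tau^2\mathbf 1_{\{j=3\}}
-\alpha_2\Bigl\{2\varepsilon\tau j(j-2)+\varepsilon^2j(j-1)+2(\alpha+2)\varepsilon^2\binom j3\Bigr\}+O_3 .
\end{equation}
In particular $\mathcal D\lambda_j=O_2$. Thus $\mathcal V-\mathcal D$ is a combination of $\partial_\alpha,\partial_x,\partial_\varepsilon$ with coefficients $O_2$, which proves the first assertions.

Take the third difference of $x^{-j}\mathcal V\lambda_j$ over $j=3,4,5,6$. It equals $x^{-6}\mathcal V\lambda_6$. Third differences annihilate quadratics in $j$, so by \eqref{eq:cols} the contribution of $\mathcal V-\mathcal D$ is $O_3$. The contribution of \eqref{eq:D} is $-3\alpha\tau^2-2\alpha_2(\alpha+2)\varepsilon^2+O_3$. This proves \eqref{eq:definite}.
\end{proof}

\subsection{The lower bounds}

By Lemma~\ref{lem:rank}(ii) and the implicit function theorem, there is an analytic curve $\varepsilon\mapsto(\alpha,S,P)$, starting from $(1,1,(1-\chi_*)/4)$ at $\varepsilon=0$, on which $\lambda_3,\lambda_4,\lambda_5$ are constant. The tangent to its graph at $\varepsilon=0$ spans the kernel of $J_5$. This one-dimensional space contains the non-trivial kernel of $J_6$, so the two coincide. The derivative of $\lambda_6$ along the curve is therefore $O(\varepsilon)$.

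Set $\varepsilon=e^{-t}/b$ for $0\le t\le1$, and fix $\kappa_1=0$ and $\kappa_2=1$. Up to errors $O(b^{-1})$, we have
\[
\mu_0=0,\qquad \sigma_0^2=\sigma_1^2=\alpha=1,\qquad \mu_1=\beta/b=e^t,\qquad \dot\mu_1=e^t,\qquad \dot p/p=-1 .
\]
For large $b$, the curve lies in $\Theta(1,b)$, with $|\dot\vt|\le Cb$. Its cumulants satisfy
\[
\dot\kappa_1=\dots=\dot\kappa_5=0,\qquad \dot\kappa_6=O(b^{-8}),\qquad \dot\kappa_j=O(b^{-j-1})\quad(j\ge7).
\]
Lemma~\ref{lem:info} gives $I(\dot\vt)^{1/2}\le Cb^{-8}$, and Lemma~\ref{lem:risk}(ii) gives the first lower bound.

For $\Theta_=(1,b)$, set $P=0$. By \eqref{eq:cols}, there is an analytic curve $\varepsilon\mapsto(\alpha,S)$ from $(1,1)$ on which $\lambda_3,\lambda_4$ are constant. The same construction gives $\dot\kappa_j=0$ for $j\le4$, and $\dot\kappa_j=O(b^{-j-1})$ for $j\ge5$. Hence $I(\dot\vt)^{1/2}\le Cb^{-6}$, which gives the second lower bound.

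\subsection{The upper bounds}

By Lemma~\ref{lem:risk}(i), the first upper bound follows if, for large $b$,
\begin{equation}\label{eq:goal}
|\dd\psi|\le Cb^8\eta_7\qquad\text{for all }\vt,\vt'\in\Theta(1,b).
\end{equation}
Suppose not. Then there are sequences $b\to\infty$ and $k\to\infty$, and pairs in $\Theta(1,b)$, with $|\dd\psi|>kb^8\eta_7$. We pass to subsequences freely, and allow constants to depend on their limits. Since $\dd\psi$ is bounded,
\begin{equation}\label{eq:close}
\max_{3\le j\le7}|\dd\lambda_j|\le b^7\eta_7=o(b^{-1}).
\end{equation}
If $b\max\{|\rho|,|\rho'|\}\ge1/\omega_0$ infinitely often, Lemma~\ref{lem:inv} gives $|\dd\psi|\le Cb^7\eta_7$, a contradiction. Thus $P$ and $P'$ are bounded, and we may assume that $(\alpha,S,P)$ and $(\alpha',S',P')$ converge.

By \eqref{eq:lambda}, the two limits have the same values of $\alpha(x_1^j+x_2^j)$ for $j=3,\dots,6$. At most four distinct non-zero roots occur. By the Vandermonde determinant, each has the same total weight in the two limits, where a root is given weight $\alpha$ times its multiplicity. Since $S\ge c$, there is at least one non-zero root. Either the two limits coincide, or one has roots $(x,0)$ and the other has roots $(x,x)$ and half the value of $\alpha$. This leaves three cases.

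\medskip\noindent\emph{Case 1: a common limit with $P\ne0$.}
By Lemma~\ref{lem:rank}(i), the map to $(\lambda_3,\dots,\lambda_7)$ has a Lipschitz inverse near the limit. Hence $|\dd\alpha|+|\dd S|+|\dd\varepsilon|\le Cb^7\eta_7$. Now \eqref{eq:psi} gives $|\dd\psi|\le Cb^8\eta_7$, a contradiction.

\medskip\noindent\emph{Case 2: a common limit with $P=0$.}
Work in a small box in the chart $(\lambda_3,\lambda_4,\lambda_5,\tau)$, and put $\bar\eta=\max_{3\le j\le6}|\dd\lambda_j|\le b^6\eta_7$. Starting from the first point, follow $\mathcal V$ until the last coordinate equals $\tau'$. The end of this path is within $C\bar\eta$ of the second point. We use only the analytic functions $\lambda_j$ on this path, so it need not stay in $\Theta(1,b)$. Let $\mathcal J\ge0$ be the integral of $\tau^2+\varepsilon^2$ along it, with respect to length in the $\tau$ coordinate. The quadratic form in \eqref{eq:definite} is definite, so $\mathcal J\le C\bar\eta$.

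We claim that $\mathcal J\ge cb^{-2}|\dd\tau|$. Fix a small $c_0>0$. If $\max\{|\tau|,|\tau'|\}\ge c_0/b$, the mean square of the $\tau$ coordinate on the path is $(\tau^2+\tau\tau'+\tau'^2)/3\ge c_0^2/(4b^2)$. Otherwise $\varepsilon$ changes by at most $Cc_0/b$ along the path, and so stays above $c/b$. The claim holds in both situations.

It follows that $|\dd\tau|\le Cb^2\bar\eta$, and hence $|\dd\alpha|+|\dd S|\le Cb^2\bar\eta$. By Lemma~\ref{lem:equal},
\[
|\mathcal V\varepsilon|\le2|\varepsilon|+C(\tau^2+\varepsilon^2)\le b^{-1}+Cb(\tau^2+\varepsilon^2).
\]
Integrating gives $|\dd\varepsilon|\le C\bar\eta+b^{-1}|\dd\tau|+Cb\mathcal J\le Cb\bar\eta$. By \eqref{eq:psi}, $|\dd\psi|\le Cb^8\eta_7$, a contradiction.

\medskip\noindent\emph{Case 3: different limits.}
Label the pair so that $(x_1,x_2)\to(x,0)$ and $(x_1',x_2')\to(x,x)$, with $\alpha\to\alpha_0$ and $\alpha'\to\alpha_0/2$. For $j=3,\dots,7$, define
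\[
\Psi_j(\nu)=\frac{\nu_1}{2}\bigl\{(\nu_2+\sqrt{\nu_3})^j+(\nu_2-\sqrt{\nu_3})^j\bigr\}+\nu_1\bigl(\sqrt[3]{\nu_4}\bigr)^j ,
\]
using the real cube root. The first term is a polynomial in $\nu$, and the second is continuously differentiable because $j\ge3$. The leading terms of \eqref{eq:lambda} for the two parameters are $\Psi_j(\nu)$ and $\Psi_j(\nu')$, where
\[
\nu=(\alpha,x_1,0,x_2^3),\qquad \nu'=(2\alpha',S'/2,S'^2/4-P',0).
\]
Both converge to $(\alpha_0,x,0,0)$. There the Jacobian $J$ of $\Psi$ has the independent columns
\[
x^j,\qquad \alpha_0jx^{j-1},\qquad \alpha_0\binom j2x^{j-2},\qquad \alpha_0\mathbf 1_{\{j=3\}} .
\]
By \eqref{eq:lambda} and \eqref{eq:close}, $\Psi(\nu)-\Psi(\nu')=O(b^{-1})$. Hence $\nu-\nu'=O(b^{-1})$, and
\[
\{J(\nu-\nu')\}_j=\tfrac12\varepsilon\alpha_2h_j(x,0)-\tfrac12\varepsilon'\alpha_2'h_j(x,x)+o(b^{-1}).
\]
Divide by $x^j$, and take the third difference over $j=4,5,6,7$. This annihilates the left side and the first term on the right. By \eqref{eq:h}, the values of $h_j(x,x)/x^j$ are $100,220,420,728$, with third difference $28$. We obtain $\varepsilon'\alpha_2'=o(b^{-1})$, contrary to \textbf{A2}. This proves \eqref{eq:goal}.

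\medskip
Finally, consider sequences of pairs in $\Theta_=(1,b)$ with $|\dd\psi|>kb^6\eta_5$, where $b,k\to\infty$. Then $\dd\lambda_3,\dd\lambda_4\to0$. The limits of $(\alpha,x)$ coincide, since $\alpha x^3$ and $\alpha x^4$ determine them. By \eqref{eq:cols}, $|\dd\alpha|+|\dd S|+|\dd\varepsilon|\le Cb^5\eta_5$. Then \eqref{eq:psi} gives a contradiction. Hence $|\dd\psi|\le Cb^6\eta_5$ for large $b$, and Lemma~\ref{lem:risk}(i) completes the proof. \qed

\section{Proofs of the information bounds}\label{app:cr}

\begin{proof}[Proof of Corollary~\ref{cor:cr}]
Take $a=1$ and $b=\beta$. Choose $A$ so large that $\vt$ is interior to $\Theta(1,b)$, and to $\Theta_{1/A}(1,b)$ if $\delta\ne0$. The derivative of $\E Y^j$ is at most $(\E Y^{2j})^{1/2}I(\dot\vt)^{1/2}$ in absolute value, so $|\dot\kappa_j|\le CI(\dot\vt)^{1/2}$. Letting $\vt'\to\vt$ in Lemma~\ref{lem:inv} and in \eqref{eq:goal} gives the upper bounds on $V_\psi$.

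If $\delta\ne0$, the direction of Lemma~\ref{lem:dir} has $|\dot\psi|\ge c$ and, by Lemma~\ref{lem:info}, $I(\dot\vt)\le Cb^{-10}$.

If $\delta=0$, use the direction $\mathcal V$ at $\tau=0$, with $\kappa_1,\kappa_2$ fixed. Since $S=x(1+\tau)$, Lemma~\ref{lem:equal} gives $\dot\mu_1=3\Delta+O(b^{-1})$, $\dot p/p=-2+O(b^{-1})$ and $|\dot\vt|\le Cb$. It also gives $\dot\kappa_j=0$ for $j\le5$, and $\dot\kappa_j=O(b^{-j-2})$ for $j\ge6$. By Lemma~\ref{lem:info}, $I(\dot\vt)\le Cb^{-16}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:age}]
Take $\dot\mu_1=1$, and keep $\mu_0$, $\sigma_0^2$ and $\rho$ fixed. This prescribes the same change of assay in every group. Within each group, vary the Beta shapes so that $\Delta p$ and $u_1$ remain fixed. Since $\phi+1=\Delta p(\Delta-\Delta p)/u_1$ and $w=(\Delta-2\Delta p)/(\phi+2)$, we find
\[
\dot\phi=\frac{\Delta p}{u_1}=O(b),\qquad \dot w=\frac{1+(\Delta p)^2/u_1}{(\phi+2)^2}=O(b^{-2}),\qquad \dot\zeta=O(b^{-1}).
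\]
By \eqref{eq:cb} with $v=b^{-2}$, $\dot c_i=O(b^{-i-1})$ for $i\ge3$. Also $\dot\kappa_1=\dot\kappa_2=\dot c_2=0$. Thus \eqref{eq:kappa} gives $\dot\kappa_j=O(b^{-4})$ for each $j$, and $|\dot\vt|\le Cb$. By Lemma~\ref{lem:info}, each observation has information at most $Cb^{-8}$ in this direction. Summing over the $n$ observations proves the result.
\end{proof}

\end{document}
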